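\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\supp}{supp}

\title{A Shapley--Folkman theorem for uniform price day-ahead electricity auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisibilities are known to cost little welfare in a large market when side payments are available. European day-ahead auctions make no such payments: they use one price per location and period, keep all convex participants at equilibrium, and never execute a block bid at a loss. We study the worst-case cost of this rule. Our main result is that if accepted blocks may be curtailed by a fixed fraction $\theta>0$, however small, then the welfare loss is bounded \emph{independently of the number of bids}, on every convex network and for any mix of buy and sell blocks. With $d$ location--period pairs, the loss is $O(d^4\theta^{-1}\log(2d/\theta))$ times the largest block volume times the price range. The dependence on $\theta$ is optimal up to the logarithm, and the outcome is computable in polynomial time. We then classify all polyhedral networks for fill-or-kill sell blocks. A bounded loss holds exactly under a substitutes condition, which ATC networks satisfy and a flow-based triangle violates. On every other network the loss can be linear in the number of blocks, and even approximating the best European outcome within a linear error is NP-hard.
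\end{abstract}

\section{Introduction}

\subsection{Welfare and uniform prices in non-convex auctions}

A market with indivisible bids may have no equilibrium with uniform prices. The classical consolation is the Shapley--Folkman lemma: with $d$ commodities, only about $d$ participants need to be moved from their convexified positions, however many there are \cite{starr,aubin}. Pricing rules with side payments, such as IP pricing \cite{oneill} and convex hull pricing, can implement the resulting allocations. For the latter, lost opportunity costs are also bounded independently of market size \cite{stevens}.

This argument does not apply to the European rule. Rounding a few blocks moves the prices at which the convex participants are at equilibrium. Other blocks then make a loss and must be rejected, which moves the prices again. Nothing in the Shapley--Folkman lemma stops this cascade.

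Madani and Van Vyve \cite{mvv} gave an exact primal-dual formulation of the rule over an arbitrary linear network, and observed that allowing loss-making blocks can only increase welfare. How large can the difference be? To our knowledge, work on the rule has provided formulations and algorithms \cite{martin,mvv,wang} and numerical evidence \cite{meeus,madani2018}, but no worst-case guarantee. H\"ubner \cite{hubner} bounds the distribution of the duality gap when convexified bids are i.i.d. This gives a probability that an exact equilibrium exists, but does not control the European outcome when there is none.

The closest general results are those of Milgrom and Watt. Their markup mechanism \cite{mw2} is nearly efficient, but charges buyers more than it pays sellers and may leave goods unallocated. Their rationing mechanism \cite{mw1} keeps one price vector and rations some buyers. Both are set in economies with free disposal. Here supply must equal demand, and neither the hourly bids nor the network may be rationed.

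\subsection{The European rule and curtailable blocks}

Under the European rule \cite{euphemia,mvv}, hourly bids and network flows are at equilibrium for the published prices. A block may be rejected although it is in-the-money, but may not be accepted when it is out-of-the-money.

Besides fill-or-kill blocks, exchanges offer blocks with a \emph{minimum acceptance ratio}. If this ratio is $1-\theta$, the block is either rejected or executed at a level in $[1-\theta,1]$, the same in all its periods. There are two ways of clearing such a product. In the strict version, described in \cite{savelli}, only an at-the-money block may be partially executed. In the version studied here, an in-the-money block may be partially executed as well, just as it may already be rejected altogether. We show that this detail separates a bounded loss from a linear one.

\subsection{Contribution and structure of this article}

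Let $n$ be the number of blocks, and let $\gamma$ be the largest block volume times the width of the price range. Table \ref{tab:results} lists the worst-case losses that we obtain. Throughout, we assume that hourly supply is available at the price cap and hourly demand at the price floor.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Blocks & Network & Worst-case welfare loss\\ \hline
Curtailable, buy and sell & any convex network & $O(d^4\theta^{-1}\log(2d/\theta))\,\gamma$\\
Curtailable, buy and sell, $\theta<1/2$ & none & at least $d\gamma/(8\theta)$\\ \hline
Fill-or-kill, sell only & substitutes (e.g.\ ATC) & at most $d\gamma$\\
Fill-or-kill, sell only & any other polytope & $\Omega(n\gamma)$\\
Fill-or-kill, buy and sell & none & at least $n\gamma/4$\\ \hline
\end{tabular}
\end{center}
\caption{The cost of the European rule}\label{tab:results}
\end{table}

Section \ref{sec:framework} gives a toy example and a price-space description of the rule. Section \ref{sec:main} proves the main result, Theorem \ref{thm:main}. The idea is to let curtailment resist price movements. When this fails, the failure exhibits a direction in which every retained block can cheaply be given a larger safety margin, and a determinant argument shows that this cannot happen often. Blocks with very small margins are treated recursively at a finer scale, which removes all dependence on $n$. Section \ref{sec:network} classifies networks for fill-or-kill blocks.

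Some ingredients are borrowed. Lemma \ref{lem:round} is the usual rounding step behind Shapley--Folkman bounds. Markups are central in \cite{mw2}, although ours are internal to the algorithm and are never paid. Lemma \ref{lem:count} is a discounted form of the elliptical potential argument from online learning, see e.g.\ \cite{abbasi}.

\section{A price-space framework}\label{sec:framework}

\subsection{A cascade of rejections: a toy example}\label{sec:toy}

Consider one location and one period, with the price $P$ normalized to $[-1,1]$, and the bids of Table \ref{tab:toy}.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Bids & Volume & Limit price\\ \hline
Hourly demand at the floor & unlimited & $-1$\\
Hourly supply at the cap & unlimited & $1$\\
Price-taking hourly supply & $1$ & $-1$\\
$k$ sell blocks & $2$ each & $-1/2$\\
$k$ buy blocks & $2$ each & $1/2$\\ \hline
\end{tabular}
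\end{center}
\caption{Toy instance}\label{tab:toy}
\end{table}

Accepting all blocks gives welfare $2k$. However, the net supply of the last three rows is odd for every block selection. If it were negative, the price would be $1$ and no buy block could be accepted, which is contradictory. So it is positive, the price is $-1$, and no sell block is accepted. Positivity then excludes the buy blocks as well. An imbalance of one unit forces the rejection of all $2k$ blocks, and the welfare is $0$.

\subsection{Welfare, supporting prices and admissible outcomes}

\subsubsection*{Notation}

\begin{tabular}{ll}
$d$ & number of commodities, i.e.\ of location--period pairs\\
$J$ & set of blocks, with $|J|=n$\\
$a_j\in\mathbb R^d$, $c_j\in\mathbb R$ & net supply and net cost of block $j$; a sell block has $a_j\ge0$\\
$s_j(\pi)=a_j\cdot\pi-c_j$ & surplus of block $j$ when fully executed at prices $\pi$\\
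$x_j\in[0,1]$ & execution level of block $j$, with $\supp x=\{j:x_j>0\}$\\
$N\subset\mathbb R^d$ & compact convex set of feasible net imports, containing $0$\\
$K=[-\bar\pi,\bar\pi]^d$ & range of prices\\
$\gamma=2\bar\pi\max_j\|a_j\|_1$ & largest variation of a block's surplus over $K$, assumed positive
\end{tabular}

\medskip
\textbf{Price range assumption.} Each commodity has divisible supply at $\bar\pi$ and divisible demand at $-\bar\pi$, in volumes too large to be exhausted.

This is the usual Lipschitz assumption on the value function. Some such condition is needed even with side payments, since without hourly bids there may be no way to balance a non-empty set of blocks.

All convex participants are summarized by their maximal total surplus $g(\pi)$. With $y^+=\max(y,0)$, it equals $+\infty$ outside $K$, and on $K$
\begin{equation}\label{eq:g}
g(\pi)=h_N(\pi)+\sum_i\big(Q_i(\lambda_i-\pi_{k(i)})\big)^+,\qquad h_N(\pi)=\max_{q\in N}\pi\cdot q .
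\end{equation}
Here the hourly bid $i$ demands $Q_i$ units of commodity $k(i)$ at limit price $\lambda_i$, with $Q_i<0$ for supply.

More generally, a \emph{market} consists of finitely many affine functions $s_j$ and a proper, lower semicontinuous, convex function $g$ with domain in $K$. This also covers piecewise linear bid curves and convex storage or ramping constraints. Statements on running time refer to \eqref{eq:g} with rational data and a linear description of $N$.

For $x\in[0,1]^J$, put
\begin{equation}\label{eq:omega}
\omega(x)=\min_\pi\Big\{g(\pi)+\sum_jx_js_j(\pi)\Big\},\qquad \omega^*=\max_{x\in[0,1]^J}\omega(x).
\end{equation}
We say that $\pi$ \emph{supports} $x$ if it attains this minimum, that is, if $-\sum_jx_ja_j\in\partial g(\pi)$. This says that the convex participants have optimal responses to $\pi$ which balance the blocks exactly. Payments then cancel, so $\omega(x)$ is the total welfare. The benchmark $\omega^*$ is the optimum with fully divisible blocks. It bounds the welfare under any pricing rule.

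An \emph{outcome} is a pair $(x,\pi)$ such that $\pi$ supports $x$ and $s_j(\pi)\ge0$ for all $j\in\supp x$. It is \emph{$\theta$-admissible} if moreover
\[
x_j\in\{0\}\cup[1-\theta,1]\qquad\forall j\in J .
\]
The $0$-admissible outcomes are the European solutions of \cite{mvv}, for markets with hourly and block bids.

\subsection{Duality, divisible bids and markups}

We use three elementary operations. The first allows us to move divisible bids into $g$ and to recover their execution levels afterwards.

\begin{lemma}[Divisible bids]\label{lem:div}
Let $\varphi_1,\dots,\varphi_\ell$ be affine, and let $\pi$ minimize $g+\sum_k\varphi_k^++\sum_jx_js_j$. Then there is $\xi\in[0,1]^\ell$, with $\xi_k=1$ if $\varphi_k(\pi)>0$ and $\xi_k=0$ if $\varphi_k(\pi)<0$, such that $\pi$ minimizes $g+\sum_k\xi_k\varphi_k+\sum_jx_js_j$. The two minima are equal.
\end{lemma}

\begin{proof}
The subgradients of $\varphi_k^+$ at $\pi$ are the vectors $\xi_k\nabla\varphi_k$ with $\xi_k$ as stated. Apply the sum rule for subdifferentials \cite[Theorem 23.8]{rockafellar}, which holds because all terms other than $g$ are finite. Finally, $\xi_k\varphi_k(\pi)=\varphi_k^+(\pi)$.
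\end{proof}

Clearly $\omega(x)\le\min(g+\sum_js_j^+)$ for all $x$. Treating all blocks as divisible in Lemma \ref{lem:div} gives an outcome attaining this bound, so
\begin{equation}\label{eq:dual}
\omega^*=\min_\pi\Big\{g(\pi)+\sum_js_j^+(\pi)\Big\}.
\end{equation}

Call $x$, or an outcome $(x,\pi)$, \emph{basic} if at most $d$ coordinates of $x$ are fractional.

\begin{lemma}[Few fractional blocks]\label{lem:round}
For every outcome $(x,\pi)$ there is a basic outcome $(x',\pi)$ with $\supp x'\subseteq\supp x$ and $\omega(x')\ge\omega(x)$.
\end{lemma}

\begin{proof}
Minimize $\sum_jc_jx'_j$ over the $x'\in[0,1]^J$ with $\supp x'\subseteq\supp x$ and $\sum_jx'_ja_j=\sum_jx_ja_j$. An optimal vertex is basic. Its net supply is that of $x$, so $\pi$ supports it, and its cost is not larger.
\end{proof}

\begin{lemma}[Markups]\label{lem:markup}
Let $S\subseteq J$, and let $t_j\ge0$ for $j\in S$. There is a basic outcome $(x,\pi)$ such that $\supp x\subseteq S$, $s_j(\pi)\ge t_j$ for all $j\in\supp x$, and
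\[
\omega(x)+\sum_{j\in S}(1-x_j)t_j\ \ge\ \omega(y)\qquad\text{for all $y\in[0,1]^J$ with }\supp y\subseteq S .
\]
\end{lemma}

\begin{proof}
In the market with blocks $s_j-t_j$, $j\in S$, take an outcome attaining \eqref{eq:dual} and make it basic by Lemma \ref{lem:round}. The constants $t_j$ do not affect supporting prices. Optimality gives $\omega(x)-\sum_St_jx_j\ge\omega(y)-\sum_St_jy_j\ge\omega(y)-\sum_St_j$.
\end{proof}

\section{Including curtailable blocks}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $\theta\in(0,1)$, every market with $d$ commodities has a $\theta$-admissible outcome $(x,\pi)$ with
\[
\omega(x)\ \ge\ \omega^*-C\,\frac{d^4}{\theta}\log\Big(\frac{2d}{\theta}\Big)\,\gamma .
\]
For rational data, it can be computed in polynomial time, by solving $O(nd\log(2d/\theta))$ linear programs.
\end{theorem}

\subsection{A local version of the statement}

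Fix $d$, $n$ and $\theta$. The recursion needs a statement that makes sense at every price scale. Given a reference price $p^0\in\mathbb R^d$ and a radius $r>0$, call an outcome $(x,\pi)$ \emph{far} if
\[
|s_j(\pi)-s_j(p^0)|\ge r\qquad\text{for some }j\in J,
\]
whether or not $j$ is accepted. Call it \emph{final} if it is $\theta$-admissible or far.

A procedure has \emph{quality} $f$ if, for every market with $d$ commodities and at most $n$ blocks, and for all $p^0$ and $r$, it returns a final outcome with welfare at least $\omega^*-fr$.

\begin{proposition}\label{prop:local}
There is a procedure of quality $O(d^4\theta^{-1}\log(2d/\theta))$, with an absolute implied constant.
\end{proposition}

If $p^0\in K$ and $r=2\gamma$, no outcome is far. The proposition therefore implies the welfare bound of Theorem \ref{thm:main}.

\textbf{Preprocessing.} Every procedure below first removes the blocks with $s_j(p^0)\ge r$ and adds their $s_j^+$ to $g$. By \eqref{eq:dual}, this preserves $\omega^*$. Lemma \ref{lem:div} extends a final outcome of the reduced market to an outcome of the original one with the same welfare. The extension is final, because a removed block that is not fully accepted has $s_j(\pi)\le0$, which makes the outcome far. We may thus assume that $s_j(p^0)<r$ for all $j$. In particular,
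\begin{equation}\label{eq:near}
s_j(\pi)<2r\quad\forall j\in J,\qquad\text{whenever $(x,\pi)$ is not far.}
\end{equation}

\textbf{A procedure of quality $2n$.} Apply Lemma \ref{lem:markup} with $S=J$ and $t_j=2r$. The loss is at most $2nr$. If the outcome is not far, \eqref{eq:near} forces $x=0$, which is admissible.

We now show how to improve a given procedure $\mathcal A$ of quality $f$. Let $\rho\in(0,1)$ be a parameter to be fixed later, and put
\[
\eta=\frac1{72d},\qquad\kappa=(1-\eta)^2,\qquad\delta=\rho r,\qquad E=2dr+f\delta .
\]
The new procedure starts from a basic outcome of welfare $\omega^*$ and works in rounds. Each round consists of a trial and, if the trial fails, a widening step.

\subsection{The trial: using curtailment to hold prices}

A round starts from a basic outcome $(x,p)$. If it is far, we return it. Otherwise let
\[
S=\supp x,\qquad\sigma_j=s_j(p)\in[0,2r)\quad(j\in S),\qquad V=g(p)+\sum_{j\in S}\sigma_j .
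\]
Since $p$ supports $x$ and $x$ is basic,
\begin{equation}\label{eq:V}
V-2dr\le\omega(x)\le V .
\end{equation}
Evaluating \eqref{eq:omega} at $p$ shows that every $y$ with $\supp y\subseteq S$ satisfies
\begin{equation}\label{eq:upper}
\omega(y)+\sum_{j\in S}(1-y_j)\sigma_j\le V .
\end{equation}

Call $j\in S$ \emph{firm} if $\sigma_j\ge\delta$, and \emph{marginal} otherwise. Put $t_j=(1-\eta)\sigma_j$, and build an auxiliary market as follows.
\begin{itemize}
\item Blocks outside $S$ are discarded.
\item A marginal block remains a block, with surplus $s_j-t_j$.
\item A firm block is replaced by two divisible bids with surpluses $(1-\theta)s_j$ and $\theta(s_j-t_j)$. Their positive parts are added to $g$.
\end{itemize}
A firm block thus gives up its top slice as soon as it has lost a fraction $\eta$ of its surplus, long before it goes out-of-the-money.

Run $\mathcal A$ on the auxiliary market, with reference price $p$ and the smaller radius $\delta$. It returns a price $\pi$ and levels $y_j$ for the marginal blocks. Lemma \ref{lem:div} provides levels $\alpha_j$ and $\beta_j$ for the two slices of each firm block. Put $y_j=(1-\theta)\alpha_j+\theta\beta_j$ for these blocks, and $y_j=0$ outside $S$.

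The markups are nonnegative constants, so $(y,\pi)$ is an outcome of the original market. Its \emph{exposed} blocks are those of
\[
X=\{j\in\supp y:\ s_j(\pi)<t_j\}.
\]

\begin{lemma}[Result of the trial]\label{lem:trial}
(i) $\omega(y)\ge V-E/\eta$.

(ii) $\sum_{j\in X}\sigma_j\le E/(\eta\theta)$.

(iii) If $(y,\pi)$ is not $\theta$-admissible, then some $j\in S$ satisfies $|a_j\cdot(\pi-p)|\ge\max(\sigma_j,\delta)$.
\end{lemma}

\begin{proof}
Let $T=\theta\sum_{\rm firm}t_j+\sum_{\rm marginal}t_j$ and $\Delta=\sum_S(1-y_j)\sigma_j$. Executing every piece of block $j$ at level $x_j$ shows that the auxiliary market has optimum at least $\omega(x)-T$. The auxiliary welfare of the solution returned by $\mathcal A$ is
\[
\omega(y)-T+\theta\sum_{\rm firm}(1-\beta_j)t_j+\sum_{\rm marginal}(1-y_j)t_j\ \le\ \omega(y)-T+(1-\eta)\Delta ,
\]
because $\theta(1-\beta_j)\le1-y_j$. The quality of $\mathcal A$ and \eqref{eq:V} now give the first of the following inequalities, and the second is \eqref{eq:upper}:
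\[
\omega(y)+(1-\eta)\Delta\ge V-E,\qquad\omega(y)+\Delta\le V .
\]
Eliminating $\Delta$ gives (i). Eliminating $\omega(y)$ gives $\Delta\le E/\eta$.

An accepted marginal block has $s_j(\pi)\ge t_j$. Hence an exposed block is firm, and it has $\beta_j=0$, so that $1-y_j\ge\theta$. Thus $\theta\sum_X\sigma_j\le\Delta$, which gives (ii).

For (iii), suppose first that $\mathcal A$ returned a far outcome. Then some marginal block satisfies $|a_j\cdot(\pi-p)|\ge\delta>\sigma_j$. Otherwise the marginal blocks have admissible levels, so some firm block has $0<y_j<1-\theta$. It has $\alpha_j<1$, hence $s_j(\pi)\le0$ and $|a_j\cdot(\pi-p)|\ge\sigma_j\ge\delta$.
\end{proof}

If $(y,\pi)$ is final with respect to $p^0$ and $r$, we return it. Otherwise the trial has \emph{failed}.

\subsection{Widening the margins after a failed trial}

After a failure, the accepted blocks that are not exposed have almost their full margin $\sigma_j$ at both $p$ and $\pi$. At the midpoint they therefore have extra room in the direction $w=\pi-p$. The next lemma turns this into a new outcome, from which the next round starts.

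\begin{lemma}[Widening]\label{lem:widen}
After a failed trial, there is a basic outcome $(\hat x,\hat p)$ with $\supp\hat x\subseteq S$ and
\begin{align}
\omega(\hat x)&\ge V-\frac{3E}{\eta^2\theta},\label{eq:cost}\\
s_j(\hat p)&\ge\kappa\Big(\sigma_j+\tfrac12|a_j\cdot w|\Big)\qquad\forall j\in\supp\hat x.\label{eq:growth}
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:round} to $(y,\pi)$, obtaining a basic outcome $(y',\pi)$. Let $S'=\supp y'$ and $G=g+\sum_{S'}s_j$. Since $S'\subseteq S$ and $\sigma_j\ge0$, we have $G(p)\le V$. By \eqref{eq:near} and \eqref{eq:upper},
\[
G(\pi)=\omega(y')+\sum_{S'}(1-y'_j)s_j(\pi)\le V+2dr .
\]
By convexity, the midpoint $\bar p=p+w/2$ satisfies $G(\bar p)\le V+dr$.

For $j\in S'$, put $z_j=a_j\cdot w$ and $u_j=(1-\eta)\sigma_j+|z_j|/2$. Then
\[
u_j-s_j(\bar p)=(-z_j)^+-\eta\sigma_j .
\]
If $j\notin X$, then $z_j\ge-\eta\sigma_j$ and this quantity is at most $0$. If $j\in X$, it is at most $\sigma_j$, because $\sigma_j+z_j=s_j(\pi)\ge0$.

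Let $(\hat x,\hat p)$ be given by Lemma \ref{lem:markup} for the set $S'$ and the markups $(1-\eta)u_j$. This yields \eqref{eq:growth}. Put $U=\sum_{S'}(1-\hat x_j)u_j$. Lemma \ref{lem:markup} and Lemma \ref{lem:trial}(i) give
\[
\omega(\hat x)+(1-\eta)U\ \ge\ \omega(y')\ \ge\ V-E/\eta .
\]
Evaluating \eqref{eq:omega} at $\bar p$ and using Lemma \ref{lem:trial}(ii) gives
\[
\omega(\hat x)+U\ \le\ G(\bar p)+\sum_{S'}(1-\hat x_j)\big(u_j-s_j(\bar p)\big)\ \le\ V+dr+\frac{E}{\eta\theta}.
\]
Subtract $1-\eta$ times the second inequality from the first. We obtain
\[
\eta\,\omega(\hat x)\ \ge\ \eta V-\frac E\eta-dr-\frac E{\eta\theta}\ \ge\ \eta V-\frac{3E}{\eta\theta},
\]
which is \eqref{eq:cost}.
\end{proof}

\subsection{Bounding the number of rounds}

Each failure shrinks all margins slightly, and enlarges them substantially in one direction. In dimension $d$, our choice of $\eta$ makes the second effect prevail.

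\begin{lemma}\label{lem:count}
At most $34d\ln(34d/\rho^2)$ trials fail.
\end{lemma}

\begin{proof}
Suppose that the first $R\ge1$ trials fail. Write $S_k$, $\sigma^k_j$ and $w_k$ for the objects of round $k$, and let $j_k\in S_k$ be given by Lemma \ref{lem:trial}(iii). The sets $S_k$ decrease, so \eqref{eq:growth} gives
\begin{equation}\label{eq:memory}
\sigma_j^k\ge\frac12\sum_{i<k}\kappa^{k-i}|a_j\cdot w_i|\qquad\forall j\in S_k .
\end{equation}
Each $w_i$ joins the prices of two outcomes that are not far. Hence $|a_j\cdot w_i|\le2r$ for all $j\in J$ and all $i\le R$.

Let $W$ be the span of $w_1,\dots,w_R$. Define positive definite operators on $W$ by
\[
M_0=\frac1{4r^2R}\sum_{i=1}^Rw_iw_i^{\top},\qquad
M_k=\delta^2M_0+\frac14\sum_{i<k}\kappa^{2(k-i)}w_iw_i^{\top}\quad(1\le k\le R+1).
\]
Fix $k\le R$, and let $a$ be the orthogonal projection of $a_{j_k}$ on $W$. Then $a^\top M_0a\le1$. By \eqref{eq:memory} and the choice of $j_k$,
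\[
a^\top M_ka\le\delta^2+(\sigma^k_{j_k})^2\le2(a\cdot w_k)^2 .
\]
Since $a\cdot w_k\ne0$, the Cauchy--Schwarz inequality gives $w_k^\top M_k^{-1}w_k\ge1/2$.

Now $M_{k+1}\succeq\kappa^2(M_k+\frac14w_kw_k^\top)$, and $\kappa^{2d}\ge1-4d\eta=17/18$. Therefore
\[
\det M_{k+1}\ \ge\ \frac{17}{18}\Big(1+\frac18\Big)\det M_k=\frac{17}{16}\det M_k .
\]
On the other hand, $M_1=\delta^2M_0$ and $M_{R+1}\preceq(\delta^2+r^2R)M_0$. It follows that
\[
(17/16)^R\le(1+R/\rho^2)^d .
\]
Put $v=R/d$. Taking logarithms gives $v/17\le\ln(1+v)+\ln(d/\rho^2)$. As $\ln(1+v)\le v/34+\ln34$, we conclude that $v\le34\ln(34d/\rho^2)$.
\end{proof}

\subsection{Closing the recursion}

\begin{proof}[Proof of Proposition \ref{prop:local} and Theorem \ref{thm:main}]
By Lemma \ref{lem:count}, the new procedure returns a final outcome within
\[
\bar R=\lceil34d\ln(34d/\rho^2)\rceil+1
\]
rounds. By \eqref{eq:V}, Lemma \ref{lem:trial}(i) and \eqref{eq:cost}, each round lowers the welfare by at most $3E/(\eta^2\theta)$. Since $E=(2d+\rho f)r$, the new procedure has quality
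\[
f'=\Lambda(2d+\rho f),\qquad\text{where }\Lambda=\frac{3\bar R}{\eta^2\theta}.
\]
Take $\rho=c(\theta/d)^5$ with $c\in(0,1)$ rational. Then
\[
\Lambda\rho\bar R=O\Big(c\,\frac{\theta^4}{d}\log^2\frac{2d}{c\theta}\Big).
\]
This is at most $1$ for all $d$ and $\theta$ if $c$ is a small enough absolute constant. With this choice, $\bar R=O(d\log(2d/\theta))$ and
\[
f'\le2d\Lambda+f/\bar R .
\]
Start from the procedure of quality $2n$ and improve it $H=\lceil\ln(2n)/\ln\bar R\rceil$ times. As $\bar R\ge2$, the resulting quality is at most $4d\Lambda+1=O(d^4\theta^{-1}\log(2d/\theta))$.

The recursion has depth $H$ and branching at most $\bar R$, so it makes $O(\bar R^H)=O(n\bar R)$ calls. Each call and each round needs a bounded number of linear programs. The appendix checks that all numbers involved have polynomial size.
\end{proof}

\subsection{Two consequences}

The theorem extends to mutually exclusive blocks, with which a participant can submit any finite list of alternative schedules.

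\begin{corollary}
Suppose that the blocks are partitioned into groups, that at most one block per group may be accepted, and that limit prices lie in the price range, so that each $s_j$ vanishes somewhere in $K$. Let $\omega^*$ now be the maximum of $\omega(x)$ over the $x$ whose sum on each group is at most $1$. Then the welfare bound of Theorem \ref{thm:main} holds with an additional loss of $d\gamma$.
\end{corollary}

\begin{proof}
Argue as in Lemma \ref{lem:round} over the product of the groups' simplices. This gives a maximizer lying in a face of dimension at most $d$ of that product, so at most $d$ groups are fractional. Rejecting them costs at most $d\gamma$, since $s_j\le\gamma$ on $K$. Apply Theorem \ref{thm:main} to the blocks that remain accepted, of which there is at most one per group.
\end{proof}

The local version also shows that the \emph{absolute} loss vanishes as the hourly market becomes liquid. The function $g$ is $\mu$-strongly convex when every hourly net supply curve has slope at least $\mu$ as a function of price.

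\begin{corollary}
Let $f$ be the quality in Proposition \ref{prop:local}. If $g$ is $\mu$-strongly convex, some $\theta$-admissible outcome loses at most $3f^2\max_j\|a_j\|_2^2/\mu$.
\end{corollary}

\begin{proof}
Let $p^0$ attain \eqref{eq:dual}, and put $b=\max_j\|a_j\|_2$ and $r=3fb^2/\mu$. The returned outcome satisfies
\[
\omega(x)+\tfrac\mu2\|\pi-p^0\|_2^2\le g(p^0)+\sum_jx_js_j(p^0)\le\omega^*\le\omega(x)+fr .
\]
Hence $b^2\|\pi-p^0\|_2^2\le\frac23r^2$, so the outcome is not far.
\end{proof}

\subsection{Limits of the result}

\begin{proposition}\label{prop:limits}
Let $0<\theta<1/2$.

(i) For every $d$, there is a market in which all $\theta$-admissible outcomes lose at least $d\gamma/(8\theta)$.

(ii) If only at-the-money blocks may be curtailed, the loss can be at least $n\gamma/5$ for every even $n$, with $d=1$.

(iii) For every $n$, there is a market with $d=1$ in which the opportunity costs of rejected blocks total $3n\gamma/4$ in all $\theta$-admissible outcomes.
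\end{proposition}

\begin{proof}
(i) In the toy example $\gamma=4$. Take $k=\lceil1/(2\theta)\rceil-1$, so that $2k\theta<1$ and $k\ge1/(4\theta)$. The net supply is within $2k\theta$ of an odd integer, hence nonzero. Also, an accepted buy block has volume at least $2(1-\theta)>1$. The argument of Section \ref{sec:toy} therefore still forces $x=0$, and the loss is at least $2k\ge\gamma/(8\theta)$. Take $d$ independent copies.

(ii) Take $k=n/2$ and perturb the limit prices of the blocks slightly, so that they are distinct. At most one block is at-the-money, so the net supply is within $2\theta<1$ of an odd integer. Again $x=0$, and the loss is arbitrarily close to $2k=n\gamma/4$ or larger.

(iii) Take $n$ of the sell blocks of the toy example, facing one unit of price-taking demand. Accepting any block drives the price to $-1$, which is not allowed. So all are rejected, the price is $1$, and each misses a surplus of $3$.
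\end{proof}

\section{Fill-or-kill blocks: the role of the network}\label{sec:network}

We now take $\theta=0$. The toy example shows that a mix of buy and sell blocks can cause a linear loss. With sell blocks only, the answer depends on the network.

Say that a polytope $N$ is a \emph{substitutes network} if the direction of each of its edges has at most one positive and at most one negative coordinate. This is the geometric description of substitutes used by Baldwin and Klemperer \cite{baldwin}. Related polymatroid conditions appear in the study of VCG payments in electricity markets \cite{karaca}.

An available transfer capacity (ATC) model without ramping limits is a substitutes network, even with linear losses. It is a sum of segments, each moving power from one location to another, and its edges are parallel to these segments. By contrast, three locations joined by identical lines of unit capacity have the flow-based domain
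\[
\{q:\ q_1+q_2+q_3=0,\ |q_k-q_l|\le3\ \ \forall k,l\},
\]
which has an edge in the direction $(1,1,-2)$.

\begin{theorem}\label{thm:network}
Let $N$ be a rational polytope containing $0$.

(I) If $N$ is a substitutes network, every market \eqref{eq:g} on $N$ with only sell blocks has a $0$-admissible outcome of welfare at least $\omega^*-d\gamma$. It can be computed in polynomial time.

(II) Otherwise there is $c>0$, depending only on $N$ and $\bar\pi$, such that the following holds for markets on $N$ in which each block sells a single commodity.
\begin{enumerate}
\item[(a)] For every even $n$, there is a market with $n$ blocks whose $0$-admissible outcomes all have welfare at most $\max_{x\in\{0,1\}^J}\omega(x)-cn\gamma$.
\item[(b)] It is NP-hard to find a $0$-admissible outcome whose welfare is within $cn\gamma$ of the best one.
\end{enumerate}
\end{theorem}

The benchmark in (a) respects indivisibility. The loss there is thus entirely due to the ban on loss-making blocks.

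\subsection{Substitutes networks}

\begin{lemma}\label{lem:submod}
If $N$ is a substitutes network, then $h_N$ is submodular.
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:network}(I)]
We use Topkis's monotonicity argument \cite{topkis}. Take a basic outcome $(x,p)$ of welfare $\omega^*$ in which the fractional blocks have $s_j(p)=0$. To obtain one, take $p$ attaining \eqref{eq:dual}, apply Lemmas \ref{lem:div} and \ref{lem:round}, and note that $\omega(x)=\omega^*$ forces $x_js_j(p)=s_j^+(p)$.

Let $y$ be $x$ rounded down, and write $F_x=g+\sum_jx_js_j$. The function $F_y$ is submodular on the box $K$, being the sum of $h_N$ and a separable function. The difference $D=F_x-F_y$ is nondecreasing, because all blocks sell.

Let $p'$ minimize $F_y$, and let $\pi=p\vee p'$ be the coordinatewise maximum. Then
\[
F_y(\pi)-F_y(p')\le F_y(p)-F_y(p\wedge p')=\big[F_x(p)-F_x(p\wedge p')\big]-\big[D(p)-D(p\wedge p')\big]\le0 .
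\]
So $\pi$ supports $y$. Accepted blocks have $s_j(\pi)\ge s_j(p)\ge0$. Finally, each of the at most $d$ fractional blocks has $s_j(\pi)\le\gamma$, so $\omega(y)=F_x(\pi)-D(\pi)\ge\omega^*-d\gamma$.
\end{proof}

\subsection{All other networks}

A \emph{two-sided market} is a market with one price $P\in[-1,1]$, with $g(P)=b(1+P)$ for some $b>0$, and with sell blocks $v_j(\frac12+P)$ and buy blocks $v_j(\frac12-P)$ of volumes $v_j>0$. The toy example is one.

\begin{lemma}\label{lem:twosided}
Statements (a) and (b) hold for two-sided markets, with $c=1/12$.
\end{lemma}

\begin{proof}
Section \ref{sec:toy} gives (a). For (b), take a Subset Sum instance with positive integers $v_1,\dots,v_\ell$, where $\ell\ge3$, and target $0<b\le\sum_iv_i$. Put $M=1+\sum_iv_i$. Use buy blocks of volumes $v_1,\dots,v_\ell$, together with $\ell$ sell blocks and $\ell$ buy blocks of volume $M$. Then $n\gamma/12=\ell M/2$.

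Suppose that a subset sums to $b$. Accept it, along with all blocks of volume $M$. The net supply is zero, $P=0$ gives an outcome, and its welfare is at least $\ell M$.

Suppose that no subset sums to $b$. Then the net supply, which includes the $b$ price-taking units, is never zero modulo $M$. As in Section \ref{sec:toy}, every $0$-admissible outcome has $P=-1$ and accepts only buy blocks, of total volume below $b$. Its welfare is below $3M/2\le\ell M/2$.

An error of at most $\ell M/2$ therefore distinguishes the two cases.
\end{proof}

It remains to show that, along an offending edge, a seller of one commodity acts as a buyer of another.

\begin{proof}[Proof of Theorem \ref{thm:network}(II)]
After renumbering, $N$ has an edge with endpoints $m\pm e$, where $e_1,e_2>0$. Choose a rational $\pi^0$ in the interior of $K$ whose set of maximizers over $N$ is exactly this edge. For a small rational $\tau>0$, the rectangle
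\[
\Pi=\big\{\pi^0+\tau(P_1/e_1,\,P_2/e_2,\,0,\dots,0):\ P_1,P_2\in[-1,1]\big\}
\]
lies in $K$, and on it
\[
h_N(\pi)=m\cdot\pi+|e\cdot\pi|=m\cdot\pi+\tau|P_1+P_2| .
\]

Take any two-sided market, and put $\nu=1/(1+\sum_jv_j)$. Replace each of its sell blocks by a block with surplus $\tau\nu v_j(\frac12+P_1)$, and each of its buy blocks by a block with surplus $\tau\nu v_j(\frac12+P_2)$. These are all \emph{sell} blocks, offering $\nu v_je_1$ units of commodity 1 or $\nu v_je_2$ units of commodity 2.

Hourly bids with limit prices $\pm\bar\pi$ add an arbitrary linear function to $g$, up to a constant. Choose them so that, on $\Pi$,
\[
g=\text{constant}+\tau|P_1+P_2|+\tau\nu b(1+P_1).
\]
For each commodity, also add an hourly buy bid at the lower end of its price interval in $\Pi$ and an hourly sell bid at the upper end. Their surpluses vanish on $\Pi$. Give them volumes exceeding the sum of the Lipschitz constants of all other terms. Then every supporting price lies in $\Pi$.

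For any $x$, the coefficient of $P_2$ in $\sum_jx_js_j$ lies in $[0,\tau)$. Every supporting price therefore has $P_2=-P_1$. On this line, $g$ and the $s_j$ are those of the two-sided market multiplied by $\tau\nu$, up to a constant in $g$.

The two markets thus have the same $0$-admissible block selections, and all welfare differences are multiplied by $\tau\nu$. The parameter $\gamma$ is multiplied by at most $\nu\bar\pi\max(e_1,e_2)$. The construction takes polynomial time, so Lemma \ref{lem:twosided} gives the result with $c=\tau/(12\bar\pi\max(e_1,e_2))$.
\end{proof}

\section{Conclusions}

The European rule does not inherit the efficiency of large non-convex markets automatically. With fill-or-kill sell blocks, it does so exactly on substitutes networks. On the others, a vanishing indivisibility can have a non-vanishing cost and make even approximate clearing intractable. An arbitrarily small tolerance on the volume of in-the-money blocks removes both obstacles on every network, while keeping uniform prices, exact balance and the absence of side payments.

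These are worst-case statements about submitted bids. The lower bounds use wide price gaps in the hourly curves, and the constants in Theorem \ref{thm:main} are far too large to predict daily losses. The correct power of $d$ lies between one and four, and we have not determined it. Minimum income conditions are not covered, because their fixed cost does not scale with the executed volume.

\appendix
\section{Omitted proofs}

\subsection{Size of the numbers in Theorem \ref{thm:main}}

Lemmas \ref{lem:div}, \ref{lem:round} and \ref{lem:markup} are implemented by linear programs in the execution levels. Prices are the dual variables of the balance equations. For Lemma \ref{lem:div}, we fix the block levels and maximize welfare over the divisible bids. By complementary slackness, any optimal solution provides a suitable $\xi$ for the given optimal price.

The constraint matrices involve only the network data, the hourly quantities, unit vectors, and the vectors $a_j$ multiplied by $1$, $\theta$ or $1-\theta$. Indeed, a block is split at most once along a branch of the recursion, since it then ceases to be a block. Earlier solutions enter only objective coefficients and right-hand sides, through sums, absolute values and multiplication by fixed rationals.

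Use basic primal and dual solutions throughout. Each program then multiplies a common denominator of all current quantities by an integer whose bit length is polynomial in the \emph{original} input. Prices stay in $K$, levels stay in $[0,1]$, and each markup is at most three times the current radius. There are polynomially many programs, so all numbers have polynomial size. \qed

\subsection{Proof of Lemma \ref{lem:submod}}

Fix coordinates $i\ne k$ and $\lambda>0$, and let $\mathbf 1_i$ be the $i$th unit vector. For almost every $\pi$, the segment from $\pi$ to $\pi+\lambda\mathbf 1_i$ has a unique maximizing vertex of $N$ at each end, and passes between normal cones of vertices only by crossing normal cones of edges transversally.

At each crossing, the maximizing vertex moves along an edge and its $i$th coordinate strictly increases. By hypothesis, its $k$th coordinate does not increase. This vertex is the gradient of $h_N$, so
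\[
\partial_kh_N(\pi+\lambda\mathbf 1_i)\le\partial_kh_N(\pi)\qquad\text{for almost every }\pi .
\]
The Lipschitz function $h_N(\pi+\lambda\mathbf 1_i)-h_N(\pi)$ is therefore nonincreasing in $\pi_k$. Decreasing differences in every pair of coordinates is equivalent to submodularity on $\mathbb R^d$ \cite{topkis}. \qed

\end{document}
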